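\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}

\title{Online Learning of Near-Optimally Diverse Rankings\\ Without Structural Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A search engine displays $L$ of its $N$ items, and wishes to learn from clicks the list that satisfies the most users. When nothing is assumed about how the relevances of the items are correlated, existing algorithms either guarantee only a fraction $1-1/e$ of the optimal number of clicks, or explore all $\binom NL$ lists. For general submodular rewards, improving on $1-1/e$ takes a number of rounds exponential in $L$. We show that for clicks it does not. We devise CDR (Certified Diverse Rankings), an algorithm that obtains a fraction $1-\varepsilon$ of the optimum against arbitrary, even adversarial, users. Its additive loss does not depend on the horizon. For fixed $\varepsilon$, this loss is at most $\exp(O(L^{1/3}\log^{5/3}N))$, and it is polynomial in $N$ when $L=\Omega(N)$. The first bound goes below the exponent $\sqrt L$ that limits approximate inclusion--exclusion. We also prove that for all $N$ and $L$, CDR is minimax optimal up to a squaring of the loss, a factor $\mathrm{poly}(N/\varepsilon)$ and a constant factor in $\varepsilon$. As a by-product, coverage functions can be maximized within $1-\varepsilon$ using far fewer value queries than general submodular functions require.
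\end{abstract}

\section{Introduction}

Users who type the same query often want different things, so a good list of results must hedge between their intents. The value of an item then depends on which other items are shown, through correlations that the engine does not know and can only learn from clicks. Radlinski, Kleinberg and Joachims \cite{RKJ} formalized this task as the ranked bandit problem, and showed how to secure a fraction $1-1/e$ of the clicks of the best list. Magureanu, Proutiere, Isaksson and Zhang \cite{MPIZ} removed the factor $1-1/e$ under two assumptions: the items are partitioned into known topics, and a user only clicks within her own topic.

In this paper, we ask how many rounds it takes to remove this factor with no assumption at all. The factor is usually justified by the NP-hardness of maximum coverage \cite{Feige}. This justification concerns computation, and says nothing about the number of users needed. For general monotone submodular rewards, there is also a statistical obstacle: when $N/L$ is large, improving on $1-1/e$ by a constant requires $2^{\Omega(L)}$ evaluations, whatever the computing power \cite{NW,Vondrak}.

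Clicks have more structure, since they obey inclusion--exclusion. The click probabilities of all lists of roughly $\sqrt L$ items determine approximately those of all lists of $L$ items \cite{LN,KLS}. This leads to a learning time of $N^{\tilde O(\sqrt L)}$. Shorter lists do not suffice, because a few users who like many items can distort all the low-order statistics. We go below this limit by probing with long lists, designed from the current model of the users so as to filter out these few users. For fixed $\varepsilon$, we obtain
\[
\EE[\text{clicks}]\ \ge\ (1-\varepsilon)\cdot\text{clicks of the best list}\ -\ \exp\big(O(L^{1/3}\log^{5/3}N)\big).
\]

Two limitations should be stated at the outset. First, we count rounds and not operations: our algorithm solves a linear program of exponential size. Second, we do not determine the true dependence on $L$. In particular, we leave open whether a loss polynomial in $N$ is achievable for every $L$.

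\medskip\noindent
{\bf Paper organization and contributions.} Section~\ref{sec:model} describes the model and introduces a quantity $B^\star(\varepsilon)$, the cost of certifying that no list is much better than believed. Section~\ref{sec:algo} presents CDR and bounds its regret in terms of $B^\star$. It also states our main result, Theorem~\ref{th:main}, which bounds $B^\star$. Section~\ref{sec:low} shows that $B^\star$ also bounds from below the regret of every algorithm, and gives an explicit lower bound $N^{\Omega(\log(1/\varepsilon))}$. The upper bounds are proved in the appendix.

\subsection{Related Work}

{\bf Ranked and Submodular Bandits.} Regret bounds against a fraction $1-1/e$ of the optimum are known for clicks \cite{RKJ,SRG}, for sums of maxima \cite{PRVC}, and for general monotone submodular rewards \cite{SG,TJJ,WZ,NT}. These works improve the additive term or widen the setting, but keep the factor. Treating each list as an arm removes it, with a regret of order $\binom NL^{1/2}\sqrt T$.

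\medskip\noindent
{\bf Learning the Optimal List.} The optimal list can be learned quickly when the relevances are independent \cite{KSWA,CMPL}, or when the topics are disjoint and known \cite{MPIZ}. Under arbitrary correlations, Simchowitz, Jamieson and Recht \cite{SJR} show that identifying it exactly may require trying essentially every list. The gap in their instances is exponentially small in $L$, so their result leaves the case of fixed $\varepsilon$ open. Proposition~\ref{prop:parity} adapts their construction.

\medskip\noindent
{\bf Approximate Inclusion--Exclusion.} The threshold $\sqrt L$ is due to Linial and Nisan \cite{LN}. The dependence on the error was determined in \cite{KLS,BCWZ}; see also \cite{Adaptive} on the adaptive question of \cite{LN}. An exponent $1/3$ appears in algorithms that learn DNF formulas \cite{KS} and disjunctions \cite{DKR} from fully observed examples. Like ours, it comes from balancing a combinatorial step against a polynomial approximation. Their bounds are $\exp(\tilde O(N^{1/3}))$, in terms of the number of variables, whereas ours is in terms of the list length.

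\medskip\noindent
{\bf Techniques and Novelty.} Computing the exploration distribution and the estimator by an optimization problem in each round follows Lattimore and Szepesv\'ari \cite{LS}. The pairing of Theorems~\ref{th:regret} and~\ref{th:low} is in the spirit of the decision--estimation coefficient \cite{FRSS}. The new part is the proof of Theorem~\ref{th:main}. It combines three classical devices: a multiplicative-weights approximation of a set, as in dense model theorems \cite{TTV}; the observation that a short transcript determines this approximation, as in the container method \cite{BMS,ST}; and the Buchstab iteration behind Brun's sieve \cite{FI}.

\section{Preliminaries}\label{sec:model}

\subsection{Model}

There are $N\ge2$ items and $1\le L\le N$ slots. The user of round $n$ has a hidden relevance vector $X(n)\in\{0,1\}^N$. The decision maker displays an ordered list $u(n)$ of $L$ items, and the user clicks on the first relevant one, if any. The position of the click is observed, and a click yields a unit reward. The vector $X(n)$ may depend arbitrarily on the previous rounds, but not on the random draw of $u(n)$.

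Let $\cS$ be the family of sets of at most $L$ items. For $x\in\{0,1\}^N$ and any set or sequence $S$ of items, define
\[
x_S=\prod_{j\in S}x_j,\qquad y_S=y_S(x)=\prod_{j\in S}(1-x_j),\qquad r(S,x)=1-y_S(x).
\]
To \emph{play} $S\in\cS$ means to place its items first and to fill the other slots arbitrarily. This reveals $r(S,X(n))$, and earns at least that much. The regret of a policy $\pi$ at accuracy $\varepsilon$ is
\[
R^\pi_\varepsilon(T)=(1-\varepsilon)\max_{O\in\cS}\EE\sum_{n=1}^Tr(O,X(n))-\EE\sum_{n=1}^Tr(u(n),X(n)).
\]
The usual regret is at most $R^\pi_\varepsilon(T)+\varepsilon T$.

A \emph{population} is a distribution $\nu$ on $\{0,1\}^N$. We write $\mu_\nu(S)=\sum_x\nu(x)r(S,x)$, also when $\nu$ is an arbitrary nonnegative measure, and $\mu_\nu^\star=\max_{S\in\cS}\mu_\nu(S)$. The general topic model of \cite{MPIZ} is the special case of i.i.d.\ users drawn from a mixture of product distributions. Our results cover it for any number of unknown and overlapping topics. Throughout, $\log$ is the base-2 logarithm.

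\subsection{Certifying the Optimal List}

Suppose that we believe the population to be $\nu$. We would like to check, using few probes, that no list is worth much more than $\mu^\star_\nu$. The check must remain valid if the belief is wrong. This motivates the following definition.

\begin{definition}
A \emph{certificate of size $B$} is a pair $(q,c)$, where $q$ is a distribution on $\cS$ and $c:\cS\times\cS\to\mathbb R$, such that for all $O,S\in\cS$ and all $x\in\{0,1\}^N$,
\begin{equation}\label{eq:cert}
|c(O,S)|\le Bq(S),\qquad \Phi_O(x):=\sum_{S'\in\cS}c(O,S')\,r(S',x)\ \ge\ r(O,x).
\end{equation}
It is \emph{$\varepsilon$-tight for $\nu$} if $\EE_{x\sim\nu}\Phi_O(x)\le(1+\varepsilon)\mu^\star_\nu$ for all $O\in\cS$. We denote by $B^\star(\varepsilon)$ the smallest $B$ such that every population has an $\varepsilon$-tight certificate of size $B$.
\end{definition}

Taking $q$ uniform and $\Phi_O=r(O,\cdot)$ gives the \emph{trivial certificate}, of size $|\cS|$. The minimum in the definition exists by compactness, and $1\le B^\star(\varepsilon)\le|\cS|$. The next proposition removes the need to guess $\nu$.

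\begin{proposition}\label{prop:minimax}
For every distribution $w$ on $\cS$, there are a certificate $(q,c)$ of size $B^\star(\varepsilon)$ and a distribution $\rho$ on $\cS$ such that
\begin{equation}\label{eq:lp}
\sum_{O}w(O)\Phi_O(x)\le(1+\varepsilon)\sum_S\rho(S)r(S,x)\qquad\text{for all }x\in\{0,1\}^N.
\end{equation}
\end{proposition}

\begin{proof}
The admissible triples $(q,c,\rho)$ form a nonempty compact polytope. Consider the left side of \eqref{eq:lp} minus the right side, averaged over $x\sim\nu$. This payoff is bilinear in $\nu$ and the triple. For each $\nu$, it is nonpositive when $(q,c)$ is $\varepsilon$-tight for $\nu$ and $\rho$ is concentrated on a maximizer of $\mu_\nu$. By the minimax theorem, a single triple makes it nonpositive for all $\nu$, and in particular for all point masses.
\end{proof}

\section{The CDR Algorithm and its Regret}\label{sec:algo}

\subsection{Exploring with Certificates}

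CDR maintains exponential weights over all candidate lists $O$. It does not try to estimate the reward $r(O,X(n))$ of each of them. Instead, it estimates the upper bound $\Phi_O(X(n))$. By \eqref{eq:cert}, one probe drawn from $q$ gives bounded and unbiased estimates of these upper bounds for all $O$ at once. Overestimating a list is harmless as long as the algorithm earns nearly as much as the weighted average of the upper bounds, and \eqref{eq:lp} ensures that it does.

\subsection{Detailed Implementation}

Algorithm~\ref{algo} gives the pseudo-code. The constraints \eqref{eq:cert} and \eqref{eq:lp} are linear in $(q,c,\rho)$, and they are feasible by Proposition~\ref{prop:minimax}. The algorithm does not need the horizon, and it uses one bit of feedback per round. For $B$, one may take the bound of Theorem~\ref{th:main}.

\begin{algorithm}[ht]
\caption{CDR (Certified Diverse Rankings)}\label{algo}
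\begin{algorithmic}
\STATE {\bf Input:} $\varepsilon\in(0,1/3]$ and $B\ge B^\star(\varepsilon)$. Set $\eta=\varepsilon^3/B^2$.
\FOR{$n=1,2,\dots$}
\STATE Set $w_n(O)\propto\exp\big(\eta\sum_{s<n}\hat\Phi_s(O)\big)$ for $O\in\cS$.
\STATE Find $(q_n,c_n,\rho_n)$ satisfying \eqref{eq:cert} and \eqref{eq:lp} with $w=w_n$.
\STATE Play $S_n\sim z_n:=(1-\varepsilon)\rho_n+\varepsilon q_n$, and observe $Y_n=r(S_n,X(n))$.
\STATE Set $\hat\Phi_n(O)=c_n(O,S_n)Y_n/z_n(S_n)$ for all $O\in\cS$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret under CDR}

\begin{theorem}\label{th:regret}
For all $T$ and all sequences of users, $R^{\rm CDR}_{3\varepsilon}(T)\le NB^2/\varepsilon^3$.
\end{theorem}

Our main result is that every population has a small certificate.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that for all $N$, $L$ and $\varepsilon\in(0,1]$,
\[
B^\star(\varepsilon)\le N^{C\kappa},\qquad\text{where }\ \kappa=\varepsilon^{-2}\min\Big\{(L\log^2N)^{1/3},\ (N/L)^4\Big\}.
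\]
\end{theorem}

\begin{corollary}\label{cor:main}
Let $\varepsilon\in(0,1]$.
\begin{enumerate}
\item[(i)] Run with accuracy $\varepsilon/3$ and the corresponding bound of Theorem~\ref{th:main}, CDR satisfies $R_\varepsilon^{\rm CDR}(T)\le N^{O(\kappa)}$ for all $T$ and all sequences of users.
\item[(ii)] Let $f$ be a weighted coverage function on $N$ items, over a universe of any size. Using $N^{O(\kappa)}$ value queries to sets in $\cS$, one can find $S\in\cS$ with $\EE f(S)\ge(1-2\varepsilon)\max_{\cS}f$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) combines the two theorems. For (ii), assume $f\ne0$. Then $f/\sum_jf(\{j\})$ equals $\mu_\nu$ for a population with $\mu_\nu^\star\ge1/N$. After the $N$ singletons have been queried, one query simulates one round of CDR on $\nu$. Simulate $\lceil NR/\varepsilon\rceil$ rounds, where $R$ is the bound in (i), and return the best set queried.
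\end{proof}

When $N/L$ is a large constant, part (ii) separates coverage functions from monotone submodular functions sharply. Polynomially many queries achieve the ratio $0.99$ for the former, while $2^{\Omega(N)}$ queries are needed to achieve $0.64$ for the latter \cite{NW,Vondrak}.

\medskip\noindent
{\it Sketch of proof of Theorem~\ref{th:main}.} We need to bound $y_O$ from below by a combination of probes, taken from a small family that does not depend on $O$. We truncate inclusion--exclusion at a depth $t=O(\varepsilon^{-2})$. The error is then governed by the probability that a user who likes a few items of $O$ also likes another one.

To control it, we approximate $O$ by a distribution $p$ on the items, with the following property. Given that a user likes any fewer than $t$ specified items, she likes on average at most twice as many items of $O$ as of $L$ draws from $p$, once $\sigma$ exceptional items of $O$ are set aside. Multiplicative weights find such a $p$ in $(L\log N)/\sigma$ steps. Each step is described by $t$ items, so few distributions $p$ can occur.

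A long random probe drawn from $p$ now filters out the users who like too many items. A greedy prefix ensures that these users are rare. The exceptional items are kept out of the inclusion--exclusion, and are handled by a polynomial of degree about $\sqrt{\sigma\log N}$. Balancing this degree against $(L\log N)/\sigma$ gives the exponent $(L\log^2N)^{1/3}$.

\section{Regret Lower Bound}\label{sec:low}

We now show that every good policy implicitly builds certificates. The next theorem holds even for i.i.d.\ users, and for policies that use the position of the click.

\begin{theorem}\label{th:low}
Let $\varepsilon\in(0,1/4]$. Suppose that a policy $\pi$ satisfies $R^\pi_\varepsilon(T)\le R$ for all $T$ whenever the users are i.i.d. Then
\[
R\ \ge\ \frac{\varepsilon B^\star(4\varepsilon)}{4N^3}-1.
\]
\end{theorem}

For $\varepsilon\le1/12$, it follows that CDR with inputs $4\varepsilon$ and $B^\star(4\varepsilon)$ satisfies $R_{12\varepsilon}^{\rm CDR}(T)\le N^7(R+1)^2/\varepsilon^5$ against adversarial users. This is the sense in which CDR is near-optimal for all $N$ and $L$. We also give an explicit bound, which shows that the exponent of $N$ must grow as $\varepsilon\to0$.

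\begin{proposition}\label{prop:parity}
Let $a$ be a divisor of $L$, let $N\ge4L^4$, and let $\varepsilon\le2^{-a-2}$. For every policy $\pi$, there is a population of i.i.d.\ users such that $R_\varepsilon^\pi(T)\ge2^{-a-2}\,T$ at $T=\lfloor N^{a/2}/2\rfloor$.
\end{proposition}

\subsection{Proof of Theorem~\ref{th:low}}

We have $R\ge0$, since the regret is zero when no item is ever relevant. Set $T=\lfloor N^2R/\varepsilon\rfloor+1$ and $B=4NT\le4N^3(R+1)/\varepsilon$. It suffices to find, for each population $\nu$, a $4\varepsilon$-tight certificate of size $B$.

The vector $x=0$ contributes to neither side of the tightness condition. We may therefore assume $\nu(0)=0$, and then $\mu^\star_\nu\ge1/N$. Let $\theta=1/(2N)$, and run $\pi$ for $T$ rounds on the population $\nu_0=\theta\nu+(1-\theta)\delta_0$. Let $q_1$ be the law of the set of the first $l$ items of $u(n)$, where $l\le L$ and $n\le T$ are uniform. Let $q$ be the average of $q_1$ and the uniform distribution on singletons.

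Fix $O\in\cS$, and minimize $\EE_\nu\Phi_O$ over $c(O,\cdot)$ subject to \eqref{eq:cert}. This linear program is feasible: take $c=1$ on singletons and $0$ elsewhere. By duality, its value is the maximum of
\[
\mu_{\nu'}(O)-Be,\qquad\text{where }e=\sum_Sq(S)\,|\mu_{\nu'}(S)-\mu_\nu(S)|,
\]
over nonnegative measures $\nu'$ on $\{0,1\}^N\setminus\{0\}$. Assume for a contradiction that some $\nu'$ satisfies
\begin{equation}\label{eq:dual}
\mu_{\nu'}(O)>(1+4\varepsilon)\mu_\nu^\star+Be.
\end{equation}
Let $|\nu'|$ be its total mass. By \eqref{eq:dual}, $e\le|\nu'|/(4N)$. Hence
\[
|\nu'|\le\sum_j\mu_{\nu'}(\{j\})\le N+2Ne\le N+|\nu'|/2 .
\]
So $|\nu'|\le2N$, and $\nu_1=\theta\nu'+(1-\theta|\nu'|)\delta_0$ is a population.

The probability of a click in slot $l$ is the difference between the values of two consecutive prefixes of the list. For a given list, the total variation distance between the feedback under $\nu_0$ and under $\nu_1$ is thus at most the sum of $\theta|\mu_{\nu'}(S)-\mu_\nu(S)|$ over its $L$ prefixes $S$. We couple the two runs round by round. They differ with probability at most $2\theta TLe$. The expected number of clicks under $\nu_1$ is therefore at most $T\theta(\mu^\star_\nu+2TLe)$. By \eqref{eq:dual}, the regret under $\nu_1$ is at least
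\[
T\theta\Big[\big((1-\varepsilon)(1+4\varepsilon)-1\big)\mu^\star_\nu+\big((1-\varepsilon)B-2TL\big)e\Big]\ge2\varepsilon T\theta\mu_\nu^\star\ge\frac{\varepsilon T}{N^2}>R.
\]
This is a contradiction. So the program has value at most $(1+4\varepsilon)\mu_\nu^\star$ for every $O$, and its solutions form the required certificate. \qed

\subsection{Proof of Proposition~\ref{prop:parity}}

Form $M=L/a$ disjoint groups of $b=\lfloor N/M\rfloor$ items, each indexed by $\{1,\dots,b\}$. We have $b/L\ge N/(2L^2)\ge\sqrt N$. Under $\nu_0$, a user picks a uniform group, likes each of its items independently with probability $1/2$, and likes nothing else. For an $a$-subset $H$ of $\{1,\dots,b\}$, let $\nu_H$ be the same population, conditioned on the user liking an odd number of the items indexed by $H$ in her group. The list made of the $M$ copies of $H$ has value $1$ under $\nu_H$.

Say that a list \emph{finds} $H$ if it contains a full copy of $H$. A list that does not find $H$ has the same feedback law under $\nu_H$ and $\nu_0$. By concavity of $l\mapsto1-2^{-l}$, its value is at most $1-2^{-a}$. Each list finds at most $\binom La$ sets. Take $H$ uniform, and couple the runs under $\nu_H$ and $\nu_0$ until $H$ is found. This happens within $T$ rounds with probability at most $T\binom La/\binom ba\le T(L/b)^a\le1/2$. So for some $H$, the expected number of clicks is at most $T(1-2^{-a-1})$, and the claim follows. \qed

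\section{Conclusion}

Diverse rankings within $1-\varepsilon$ of the optimum can be learned from clicks in $\exp(\tilde O(L^{1/3}))$ rounds, without any model of the users. The exponential obstacle known for submodular rewards does not apply to clicks, and neither does the square-root limit of inclusion--exclusion. For large catalogs, a gap remains between the exponents $\log(1/\varepsilon)$ and $\varepsilon^{-2}(L\log^2N)^{1/3}$. By Theorems~\ref{th:regret} and~\ref{th:low}, closing it amounts to determining $B^\star(\varepsilon)$, and any improvement will apply to CDR as it stands.

\appendix

\section{Proof of Theorem~\ref{th:regret}}

Write $\Phi_{n,O}$ for the function in \eqref{eq:cert} associated with $c_n$. We have $|c_n(O,S)|\le Bq_n(S)\le(B/\varepsilon)z_n(S)$. Given the past and $X(n)$, the estimate $\hat\Phi_n(O)$ therefore has mean $\Phi_{n,O}(X(n))$. Moreover $|\hat\Phi_n(O)|\le(B/\varepsilon)Y_n$, so that $\eta|\hat\Phi_n(O)|\le1$ and $\eta\hat\Phi_n(O)^2\le\varepsilon Y_n$.

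Apply $e^s\le1+s+s^2$, valid for $|s|\le1$, to the ratios of successive normalizing constants of $w_n$. For every $O$, this gives
\[
\sum_{n\le T}\hat\Phi_n(O)\le\frac{\ln|\cS|}\eta+\sum_{n\le T}\sum_{O'}w_n(O')\hat\Phi_n(O')+\varepsilon\sum_{n\le T}Y_n.
\]
Now take expectations. We use \eqref{eq:cert} on the left. On the right, we use \eqref{eq:lp}, $\rho_n\le z_n/(1-\varepsilon)$ and $|\cS|\le2^N$. We get
\[
\EE\sum_{n\le T}r(O,X(n))\le\frac{NB^2}{\varepsilon^3}+\Big(\frac{1+\varepsilon}{1-\varepsilon}+\varepsilon\Big)\EE\sum_{n\le T}Y_n .
\]
Multiply by $1-3\varepsilon$. The result follows, since $(1-3\varepsilon)\big(\frac{1+\varepsilon}{1-\varepsilon}+\varepsilon\big)\le1$ and $Y_n\le r(u(n),X(n))$. \qed

\section{Proof of Theorem~\ref{th:main}}

The proof uses one external result.

\begin{lemma}[\cite{BCWZ}, improving on \cite{KLS}]\label{lem:poly}
There is an absolute constant $C_0$ such that for all $v\ge1$ and $\zeta\in(0,1/3]$, some multilinear polynomial $F$ in $v$ variables, of degree at most $C_0\sqrt{v\log(1/\zeta)}$, satisfies $F(1,\dots,1)=1$ and $|F|\le\zeta$ on the rest of $\{0,1\}^v$.
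\end{lemma}

Fix a population $\nu$. In this appendix, $\EE$ is the expectation over $x\sim\nu$, and $\mu^\star=\mu_\nu^\star$. The construction has three integer parameters $\beta\ge1$, $\sigma\ge0$ and $g\ge1$. The two terms in $\kappa$ correspond to two cases:
\[
\text{(a) }\ \beta=2,\ \sigma\ge1;\qquad\qquad\text{(b) }\ \beta=\lceil N/L\rceil,\ \sigma=0.
\]
The remaining values are chosen in step (vi). Set
\[
\delta=\varepsilon/5,\qquad h=\lceil4\beta/\delta^2\rceil,\qquad t=2h,\qquad m=4\beta L\le8N.
\]

\medskip\noindent\underline{(i) A greedy prefix and a filter.}
Start from $G=\emptyset$. As long as some item $j$ satisfies $\EE[y_Gx_j]>\mu^\star/(\delta L)$, add it to $G$. After $\lceil\delta L\rceil\le L$ additions, we would have $\mu_\nu(G)>\mu^\star$. So the procedure stops with
\begin{equation}\label{eq:greedy}
|G|\le\delta L,\qquad\EE[y_Gx_j]\le\frac{\mu^\star}{\delta L}\quad\text{for all }j.
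\end{equation}
For a distribution $p$ on the items, define
\[
\lambda_p(x)=L\sum_jp_jx_j,\qquad\chi_p(x)=\PP\big[\mathrm{Bin}(m,\lambda_p(x)/L)<h\big].
\]
The filter $\chi_p(x)$ is the probability that user $x$ likes fewer than $h$ of $m$ independent draws from $p$. By \eqref{eq:greedy}, $\EE[y_G\lambda_p]\le\mu^\star/\delta$ for every $p$. Markov's inequality gives $1-\chi_p\le4\beta\lambda_p/h$, and hence
\begin{equation}\label{eq:loss}
\EE[y_G(1-\chi_p)]\le\delta\mu^\star.
\end{equation}
Markov's inequality applied to $2^{-\mathrm{Bin}}$ gives $\chi_p\le2^h(1-\lambda_p/(2L))^m\le2^he^{-2\beta\lambda_p}$. We also have $(2\beta\lambda_p)^{t-1}/(t-1)!\le e^{2\beta\lambda_p}$. Therefore $\chi_p\,(\beta\lambda_p)^t/t!\le2^{h+1-t}\beta\lambda_p\le\beta\lambda_p/h$, and
\begin{equation}\label{eq:tail}
\frac{\beta^t}{t!}\,\EE[y_G\chi_p\lambda_p^t]\le\delta\mu^\star.
\end{equation}

\medskip\noindent\underline{(ii) Approximating a list by a distribution.}
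For a sequence $A$ of $s\le t$ items, define
\[
W_p(A)=\EE\big[y_G\,\chi_p\,\lambda_p^{t-s}\,x_A\big],
\]
with $\lambda_p^0=1$. Write $Aj$ for the sequence $A$ followed by $j$. For $s<t$, the definition of $\lambda_p$ gives
\begin{equation}\label{eq:avg}
L\sum_jp_jW_p(Aj)=W_p(A).
\end{equation}
We say that $O\in\cS$ is \emph{$p$-regular} if for every sequence $A$ of fewer than $t$ items, there is a set $E(A)\subseteq O$ of at most $\sigma$ exceptional items such that
\begin{equation}\label{eq:reg}
\sum_{j\in O\setminus E(A)}W_p(Aj)\le\beta\,W_p(A).
\end{equation}

\begin{lemma}\label{lem:model}
There is a family $\cP$ of distributions such that every $O\in\cS$ is $p$-regular for some $p\in\cP$. In case (a), $|\cP|\le(N+1)^{tK}$ with $K=\lfloor(L\log N)/\sigma\rfloor$. In case (b), $|\cP|=1$.
\end{lemma}

\begin{proof}
In case (b), take $p$ uniform. Then \eqref{eq:avg} reads $\sum_jW_p(Aj)=(N/L)W_p(A)$, which implies \eqref{eq:reg}.

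In case (a), fix $O$ and start from the uniform distribution. Suppose that $O$ is not $p$-regular, and let $A$ be a sequence for which no set $E(A)$ exists. Then $|O|>\sigma$. Let $E$ consist of the $\sigma$ items of $O$ with the largest values of $W_p(Aj)$. Let $j^*$ be an item of $E$ with the smallest value, and call this value $\tau$. We have $\tau>0$, because \eqref{eq:reg} fails for $E$. For every item $j$, whether in $O$ or not, define
\[
\gamma_j=\min\{1,W_p(Aj)/\tau\},\qquad\bar\gamma=\sum_jp_j\gamma_j,\qquad p'_j=p_j\,\frac{1+\gamma_j}{1+\bar\gamma}.
\]
By the failure of \eqref{eq:reg} and by \eqref{eq:avg},
\[
\sum_{j\in O}\gamma_j=\sigma+\frac1\tau\sum_{j\in O\setminus E}W_p(Aj)>\sigma+\frac{2W_p(A)}\tau\ge\sigma+2L\bar\gamma .
\]
Since $z\le\log(1+z)\le2z$ on $[0,1]$, we deduce that
\[
\sum_{j\in O}\log p'_j-\sum_{j\in O}\log p_j\ \ge\ \sum_{j\in O}\gamma_j-2L\bar\gamma\ >\ \sigma .
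\]
Replace $p$ by $p'$ and repeat. The potential $\sum_{j\in O}\log p_j$ is initially at least $-L\log N$, and is never positive. So $O$ becomes $p$-regular after at most $K$ updates.

The new distribution $p'$ is determined by $p$ and the sequence $Aj^*$, and does not otherwise depend on $O$. Encode $Aj^*$ as a word of length $t$ over the items and a blank symbol, and let the all-blank word mean that no update is made. The final distribution is determined by $K$ such words. Let $\cP$ be the set of final distributions.
\end{proof}

\medskip\noindent\underline{(iii) A sieve that skips the exceptional items.}
Fix $O\in\cS$, a distribution $p\in\cP$ for which it is regular, and the sets $E(A)$. Let $\prec$ be a total order on $O$, to be chosen below. Put $V(\emptyset)=O$ and $P(\emptyset)=E(\emptyset)$. We define \emph{chains} recursively. The empty sequence is a chain. If $A$ is a chain of length less than $t$ and $j\in V(A)\setminus P(A)$, then $Aj$ is a chain, and
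\[
V(Aj)=\{i\in O:i\prec j\},\qquad P(Aj)=P(A)\cup\big(E(Aj)\cap V(Aj)\big).
\]
Here we take $E(A)=\emptyset$ when $A$ has length $t$. Thus $|P(A)|\le t\sigma$ for every chain. Let $\cC_s$ be the set of chains of length $s$, and define $Z_A=x_A\,y_{P(A)\cup V(A)}$. In particular, $Z_\emptyset=y_O$.

For $U\subseteq O$, considering the first relevant item of $U$ gives $y_U=1-\sum_{j\in U}x_j\,y_{\{i\in U:\,i\prec j\}}$. Apply this to $U=V(A)\setminus P(A)$, and multiply by $x_Ay_{P(A)}$. For $j\in U$, we have
\[
P(A)\cup\{i\in U:i\prec j\}=P(A)\cup V(Aj)=P(Aj)\cup V(Aj).
\]
So every chain $A$ of length less than $t$ satisfies
\[
Z_A=x_A\,y_{P(A)}-\sum_{j\in V(A)\setminus P(A)}Z_{Aj}.
\]
We iterate this identity. Since $t$ is even and $0\le Z_A\le x_A$, we obtain for all $x$:
\begin{equation}\label{eq:sieve}
0\le y_O-\Psi\le\sum_{A\in\cC_t}x_A,\qquad\text{where }\Psi=\sum_{s<t}(-1)^s\sum_{A\in\cC_s}x_A\,y_{P(A)}.
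\end{equation}

We now choose the order. Let $\mathcal D$ be the set of sequences $(j_1,\dots,j_t)$ of distinct items of $O$ such that $j_{s+1}\notin E(j_1,\dots,j_s)$ for all $0\le s<t$. Applying \eqref{eq:reg} $t$ times, starting from the last item, gives $\sum_{A\in\mathcal D}W_p(A)\le\beta^tW_p(\emptyset)$. The set $\mathcal D$ does not depend on $\prec$, and each chain in $\cC_t$ is a decreasing sequence in $\mathcal D$. Under a uniformly random order, a given sequence of $\mathcal D$ is decreasing with probability $1/t!$. Hence, by \eqref{eq:tail}, we can choose $\prec$ so that
\begin{equation}\label{eq:rem}
\EE\Big[y_G\chi_p\sum_{A\in\cC_t}x_A\Big]=\sum_{A\in\cC_t}W_p(A)\le\frac{\beta^t}{t!}W_p(\emptyset)\le\delta\mu^\star.
\end{equation}

Define $Q=y_G\chi_p\Psi$. By \eqref{eq:sieve}, $Q\le y_O$ everywhere, and $Q(0)=1$. We have
\[
1-Q=r(G\cup O,x)+y_Gy_O(1-\chi_p)+y_G\chi_p(y_O-\Psi).
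\]
The first term has expectation at most $(1+\delta)\mu^\star$. This is clear if $|G\cup O|\le L$. Otherwise, it holds because a uniform $L$-subset of $G\cup O$ contains any given item of this set with probability at least $1/(1+\delta)$. The other two terms are bounded using \eqref{eq:loss}, \eqref{eq:sieve} and \eqref{eq:rem}. We conclude that
\begin{equation}\label{eq:Q}
\EE[1-Q]\le(1+3\delta)\mu^\star.
\end{equation}

\medskip\noindent\underline{(iv) Polynomial approximation.}
The function $Q$ is not yet usable: there are too many possible sets $P(A)$, and the filter involves more than $L$ items. We address both points at once.

Let $\omega=(\omega_1,\dots,\omega_m)$ be independent draws from $p$, and write $\omega(I)=\{\omega_i:i\in I\}$. Partition $\{1,\dots,m\}$ into fixed blocks $I_1,\dots,I_g$, possibly empty, of size at most $\lceil m/g\rceil$. Summing over the set $H$ of draws that the user likes, we get
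\[
Q=\EE_\omega\sum_{s<t}(-1)^s\sum_{A\in\cC_s}\ \sum_{|H|<h}y_G\,x_A\,x_{\omega(H)}\Big[\prod_{j\in P(A)}y_{\{j\}}\prod_{i=1}^gy_{\omega(I_i\setminus H)}\Big].
\]
There are at most $J=(8N+1)^{3h}$ pairs $(A,H)$. After padding with constant ones, each bracket is a product of $v=t\sigma+g$ Boolean variables. Let $F$ be given by Lemma~\ref{lem:poly} with $\zeta=\delta/(NJ)$. Since $\log(1/\zeta)=O(h\log N)$, its degree is
\begin{equation}\label{eq:deg}
d=O\big(\sqrt{vh\log N}\big).
\end{equation}
Let $\tilde Q$ be obtained from $Q$ by replacing each bracket by $F$ applied to its $v$ variables. The replacement is exact at $x=0$, and has error at most $\zeta$ elsewhere. So $\tilde Q(0)=1$ and $|\tilde Q-Q|\le(\delta/N)\sum_jx_j$. Define
\[
\Phi_O=1-\tilde Q+\frac\delta N\sum_jx_j .
\]
Then $\Phi_O\ge1-Q\ge r(O,\cdot)$ everywhere. Since $\EE x_j\le\mu^\star$ for all $j$, \eqref{eq:Q} gives
\[
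\EE\Phi_O\le(1+5\delta)\mu^\star=(1+\varepsilon)\mu^\star.
\]

\medskip\noindent\underline{(v) The size of the certificate.}
By M\"obius inversion, a monomial of degree $i$ in $F$ has a coefficient of absolute value at most $2^i$. The absolute values of the coefficients of $F$ thus sum to at most
\[
\Gamma=\sum_{i\le d}\binom vi2^i\le\min\{(2v+1)^d,\,3^v\}.
\]
In $\tilde Q$, expand $F$ into monomials, and expand $x_A$ and $x_{\omega(H)}$ using $x_j=1-y_{\{j\}}$. Since $y_Sy_{S'}=y_{S\cup S'}$, this writes $\tilde Q$ as a linear combination of functions
\[
\EE_{\omega\sim p^m}\big[y_{G\cup S_0\cup\omega(I)}\big].
\]
Here $S_0$ is a set of at most $t+\min\{d,t\sigma\}$ items. The set $I$ is the union of a subset of $H$ and of at most $d$ sets $I_i\setminus H$, for some $H$ with $|H|<h$. The absolute values of the coefficients sum to at most $2^{3h}J\Gamma$.

Call the random set $G\cup S_0\cup\omega(I)$ a \emph{probe}. Each variable of a monomial of $F$ contributes at most $\lceil m/g\rceil$ items. So all the probes that appear take values in $\cS$, provided that
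\begin{equation}\label{eq:fit}
\delta L+3h+d\,(m/g+1)\le L.
\end{equation}
A probe is specified by the triple $(p,S_0,I)$. We also count the $N$ singletons as probes. As $O$ ranges over $\cS$, the total number of probes is then at most
\[
N_1=N+|\cP|\,(N+1)^{t+\min\{d,t\sigma\}}\,2^hJ\Gamma .
\]

Because $\tilde Q(0)=1$, the coefficients of $\tilde Q$ sum to one. Hence $1-\tilde Q$ is the same linear combination, with each $y_S$ replaced by $r(S,\cdot)$. It follows that $\Phi_O$ is a combination of the expected rewards of the probes, with coefficients of absolute value at most $2^{3h}J\Gamma$. Let $c(O,\cdot)$ be the same combination of the laws of the probes, and let $q$ be the uniform mixture of these laws. Under \eqref{eq:fit}, $(q,c)$ is an $\varepsilon$-tight certificate of size $B=2^{3h}J\Gamma N_1$, and
\begin{equation}\label{eq:size}
\log B=O\Big(\log|\cP|+\big(h+\min\{d,t\sigma\}\big)\log N+\log\Gamma\Big).
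\end{equation}

\medskip\noindent\underline{(vi) Choice of the parameters.}
Below, $C_1$ and $C_2$ are sufficiently large absolute constants.

\emph{Case (a).} Here $h=O(\varepsilon^{-2})$ and $m=8L$. Let $D=(L\log^2N)^{1/3}$. If $L\le C_1hD$, the trivial certificate has size at most $(N+1)^L=N^{O(hD)}$.

Otherwise, take $\sigma=\lceil D^2/\log N\rceil\le2D^2/\log N$ and $g=t\sigma$. Then $K\le D$, and \eqref{eq:deg} gives $d=O(hD)$. From $L>C_1hD$, we get $3h+d=O(L/C_1)$. We also get $D^3>C_1D\log^2N$, so that $d/g=O((\log N)/D)=O(C_1^{-1/2})$. Hence \eqref{eq:fit} holds. Moreover $v=2g=O(L^2)$, so $\log\Gamma=O(d\log N)$. By Lemma~\ref{lem:model} and \eqref{eq:size},
\[
\log B=O(hD\log N)=O\big(\varepsilon^{-2}(L\log^2N)^{1/3}\log N\big).
\]

\emph{Case (b).} Here $h=O(\beta\varepsilon^{-2})$ and $|\cP|=1$. Take $g=v=\lceil C_2\beta^2h\log N\rceil$. By \eqref{eq:deg}, $d\le g/(16\beta)$. If $L\ge8g$, the left side of \eqref{eq:fit} is at most $L/5+3g+L/4+g\le L$, and \eqref{eq:size} with $\Gamma\le3^g$ gives $\log B=O(g)$. If $L<8g$, the trivial certificate has size at most $2^N\le2^{\beta L}\le2^{8\beta g}$. Either way,
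\[
\log B=O(\beta g)=O\big(\varepsilon^{-2}(N/L)^4\log N\big).
\]

Both bounds hold for every population $\nu$, which proves the theorem. \qed

\end{document}
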